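\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\IF}{\operatorname{IF}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large \textbf{A direct proof of asymptotic normality for multiple-set linear canonical analysis with S-estimator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We give a short, self-contained proof of the theorems of Djemby Bivigou and Nkiet on the asymptotic normality and the influence function of multiple-set linear canonical analysis based on an S-estimator. Both are obtained from one integral identity by completing a square. No result on S-estimators is assumed, and no moment condition is needed. We also correct the constant in the associated test for mutual non-correlation.

\section{Introduction}

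\noindent Let $X=(X_1,\dots,X_K)$ be a random vector of $\mathbb R^q$, split into $K\geq2$ blocks of dimensions $p_1,\dots,p_K$, with positive definite covariance or scatter matrix $V=(V_{k\ell})$. Variables in arbitrary Euclidean spaces reduce to this case by a choice of orthonormal bases. Write $f(G)$ for the block-diagonal part of a matrix $G$, and $g(G)=G-f(G)$. Multiple-set linear canonical analysis (MSLCA, see \cite{nkiet}) rests on the matrix
\[
T=\mathcal T(V),\qquad\text{where}\quad \mathcal T(G)=f(G)^{-1/2}g(G)f(G)^{-1/2}.
\]
Its eigenvalues $\rho_1\geq\dots\geq\rho_q$ are the canonical coefficients, and its orthonormal eigenvectors $\beta^{(j)}$ give the canonical directions $\alpha^{(j)}=f(V)^{-1/2}\beta^{(j)}$. Djemby Bivigou and Nkiet \cite{dn} made the method robust by inserting an S-estimator of $V$. Their main results are the asymptotic normality of the resulting estimator of $T$ (Theorem 4.1) and its influence function (Theorem 3.1).

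Their proofs start from two expansions of the S-estimator due to Lopuha\"a (\cite{lop89}, \cite{lop97}), and most of the difficulty lies in these. The known route to them (see also \cite{lgr}) goes through Davies' uniqueness theorem \cite{davies}, consistency, a reduction to estimating equations, the computation and inversion of their Jacobian, and empirical process theory.

Here we work with the minimization problem itself. One change of variables gives both the uniqueness of the solution and the local quadratic form, already diagonal (Lemma 1). After a compactness argument (Lemma 2), completing a square gives a single expansion that serves for both theorems (Lemma 3). For samples, its remainder is bounded by one application of Morrey's inequality (Lemma 4). Estimating equations, their Jacobian and entropy bounds are thus avoided. So are two hypotheses of \cite{dn}: the finite fourth moment and the condition $(\mathscr A_4)$ on the loss function.

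Several ideas are borrowed. Lemma 1 is a quantitative form of Davies' theorem, based on the classical ``bathtub'' comparison of an ellipsoid with a ball. Comparing an estimator with the minimizer of a quadratic approximation is standard for unconstrained M-estimators (e.g., \cite{pollard}, \cite{vdv}). Exponential coordinates for scatter matrices are used in \cite{dps}, and Sobolev embeddings have long served to bound random fields (e.g., \cite{yur}). That scale-invariant maps such as $\mathcal T$ remove the scale term was observed by Tyler \cite{tyler} (see also \cite{lop24}).

Section 2 recalls the estimator. The results are stated in Sections 3 and 4, numbered as in \cite{dn}. The two main theorems are proved in Sections 5 and 7, and their consequences in Sections 6 and 8.

\section{The S-estimator of MSLCA}

\noindent We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The following conditions on $X$ and on a loss function $\xi:\mathbb R\to\mathbb R$ are in force throughout.

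\medskip
\noindent$(\mathscr A_1)$: $Y=V^{-1/2}X$ has density $h(|y|^2)$, where $h$ is differentiable on $[0,\infty)$ and $h'<0$;

\medskip
\noindent$(\mathscr A_2)$: $\xi$ is even and of class $C^1$, with $\xi(0)=0$; we put $\psi=\xi'$;

\medskip
\noindent$(\mathscr A_3)$: for some $c_0>0$, $\xi$ increases strictly on $[0,c_0]$ and is constant on $[c_0,\infty)$.

\medskip
\noindent For a probability measure $\mathbb P$, let $\mathbb V_s(\mathbb P)$ be the matrix $G$ in a pair $(\mu,G)$ that minimizes $\det G$, over $\mu\in\mathbb R^q$ and positive definite $G$, under the constraint
\[
\int\xi\big(|G^{-1/2}(x-\mu)|\big)\,d\mathbb P(x)\leq b_0,
\]
and let $\mathbb T_s(\mathbb P)=\mathcal T(\mathbb V_s(\mathbb P))$. The estimator $\widetilde T_n$ is the value of $\mathbb T_s$ at the empirical measure of independent copies $X^{(1)},\dots,X^{(n)}$ of $X$. Lemma 2 shows that minimizers exist when we need them, and any measurable choice among them is allowed.

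We take $b_0=\E\,\xi(|Y|)$, so that $0<b_0<\xi(c_0)$. This is the calibration used in \cite{dn}, in the form $\mathbb V_s(\mathbb P_X)=V$. It costs no generality: any other $b_0\in(0,\xi(c_0))$ has this form after $(V,h)$ is replaced by $(sV,s^{q/2}h(s\,\cdot))$ for a suitable $s>0$, which changes neither the law $\mathbb P_X$ of $X$ nor $T$.

\section{Influence functions}

\noindent The influence function $\IF(x;\cdot,\mathbb P_X)$ of a functional is its right derivative at $\varepsilon=0$ along $(1-\varepsilon)\mathbb P_X+\varepsilon\delta_x$. Let $\varphi$ be the differential at $V$ of the smooth map $\mathcal T$, and put $\lambda(x,V)=\varphi(xx^\top)$. Since $\mathcal T(sV)=\mathcal T(V)$ for $s>0$,
\begin{equation}\label{scale}
\varphi(V)=0.
\end{equation}
The proofs in \cite{dn} use the normalization $f(V)=I$. In that case the product rule gives
\begin{equation}\label{lambda}
\lambda(x,V)=g(xx^\top)-\tfrac12f(xx^\top)g(V)-\tfrac12g(V)f(xx^\top),
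\end{equation}
which is the operator $\lambda(x,V)$ written blockwise in \cite{dn}. With our definition of $\lambda$, Theorems 3.1 and 4.1 hold for every $V$. Let $\sigma_q=2\pi^{q/2}/\Gamma(q/2)$ and
\[
\gamma_1=-\frac{2\sigma_q}{q+2}\int_0^\infty\psi(r)r^{q+2}h'(r^2)\,dr,\qquad
\gamma_2=\sigma_q\int_0^\infty\psi(r)r^{q}h(r^2)\,dr .
\]
Both constants are positive and finite, the derivative of a monotone function being locally integrable. In \cite{dn}, $\gamma_1$ appears integrated by parts, as $\frac{\sigma_q}{q+2}\int_0^\infty(\psi(r)r^{q+1})'h(r^2)\,dr$; the form above does not require $\psi'$ to exist. Putting $w(r)=\psi(r)/r$, $w(0)=0$, $r_x=|V^{-1/2}x|$ and
\[
\zeta(x)=\frac q{\gamma_1}\,w(r_x)\,\lambda(x,V),
\]
we have:

\bigskip
\noindent\textbf{Theorem 3.1.} \textsl{Under $(\mathscr A_1)$ to $(\mathscr A_3)$, $\IF(x;\mathbb T_s,\mathbb P_X)=\zeta(x)$ for every $x$.}

\bigskip
\noindent The function $\zeta$ is continuous and vanishes for $r_x\geq c_0$, so it is bounded. The proof also recovers Lopuha\"a's influence function of $\mathbb V_s$, namely
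\[
\eta(x)=\frac q{\gamma_1}\,w(r_x)\Big(xx^\top-\frac{r_x^2}{q}V\Big)+\frac2{\gamma_2}\big(\xi(r_x)-b_0\big)V .
\]
Regarding $\rho_j$ and $\alpha^{(j)}$ as functionals through $\mathbb V_s$, with the sign of the eigenvector fixed by continuity, we deduce:

\bigskip
\noindent\textbf{Theorem 3.2.} \textsl{If moreover $f(V)=I$ and $\rho_j$ is a simple eigenvalue, then}
\begin{align*}
(i)\quad&\IF(x;\rho_j,\mathbb P_X)=\frac q{\gamma_1}w(r_x)\sum_{k\neq\ell}\langle\beta_k^{(j)},x_k\rangle\langle x_\ell-V_{\ell k}x_k,\beta_\ell^{(j)}\rangle,\\
(ii)\quad&\IF(x;\alpha^{(j)},\mathbb P_X)=\sum_{m\neq j}\frac{\langle\beta^{(m)},\zeta(x)\beta^{(j)}\rangle}{\rho_j-\rho_m}\beta^{(m)}-\frac12f(\eta(x))\beta^{(j)}.
\end{align*}
Formula $(ii)$ is for eigenvectors of unit length. Normalizing them by $\langle\beta,f(\mathbb V_s)\beta\rangle=1$ instead adds the term $-\frac12\langle\beta^{(j)},f(\eta(x))\beta^{(j)}\rangle\beta^{(j)}$, and gives the formula of \cite{dn}.

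\section{Asymptotic distributions}

\noindent The constant called $\beta_3$ in \cite{dn} equals $-2\gamma_1$. The main theorem reads as follows.

\bigskip
\noindent\textbf{Theorem 4.1.} \textsl{Under $(\mathscr A_1)$ to $(\mathscr A_3)$,
\[
\sqrt n\,(\widetilde T_n-T)=\frac1{\sqrt n}\sum_{i=1}^n\zeta(X^{(i)})+o_P(1),
\]
and this sequence converges in distribution to the centered normal law with the same covariance operator as}
\[
Z_s=\zeta(X)=-2q\beta_3^{-1}\,\psi\big(|V^{-1/2}X|\big)\,|V^{-1/2}X|^{-1}\,\lambda(X,V).
\]

\noindent To test the hypothesis $\mathscr H_0:g(V)=0$ of mutual non-correlation, \cite{dn} uses the sum $\widetilde S_n$ of the squares of the $d=\sum_{\ell<k}p_kp_\ell$ entries of $\widetilde T_n$ lying below the diagonal blocks. Putting
\[
\kappa=\frac{4q}{(q+2)\beta_3^2}\,\E\big(\psi(|Y|)^2|Y|^2\big),
\]
we have:

\bigskip
\noindent\textbf{Theorem 4.2.} \textsl{Under $(\mathscr A_1)$ to $(\mathscr A_3)$ and $\mathscr H_0$, $\kappa^{-1}n\widetilde S_n$ converges in distribution to $\chi^2_d$.}

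\bigskip
\noindent This corrects the constant $\kappa_0=-2\beta_3^{-1}(q+1)^{-1}\E(\psi(|X|)|X|^3)$ given in \cite{dn}. The two do differ. For standard normal $X$ one has $h'=-h/2$, so $\kappa_0=(q+2)/(q+1)$ for every loss, whereas for the biweight $\psi(t)=t(1-t^2/c^2)_+^2$ one has $\kappa\to1$ as $c\to\infty$.

\section{Proof of Theorem 3.1}

\subsection{Preliminary lemmas}

\noindent The minimization problem is affine equivariant, so we work with $y=V^{-1/2}x$. Let $P$ be the law of $Y$, and write $Qm=\int m\,dQ$. Each map $y\mapsto G^{-1/2}(y-\mu)$ is uniquely of the form $y\mapsto e^Ay+v$, where $\theta=(A,v)$ belongs to the Euclidean space $\Theta$ of pairs made of a symmetric matrix and a vector. As $G=e^{-2A}$, the problem for a law $Q$ becomes
\begin{equation}\label{prob}
\text{maximize }\tr A\ \text{ subject to }\ Qm_\theta\leq b_0,\qquad m_\theta(y)=\xi(|e^Ay+v|).
\end{equation}

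There is a closed ball $B$ outside which $|e^Ay+v|>c_0$ for all $|\theta|\leq1$. For such $\theta$, the gradient $\dot m_\theta(y)$ with respect to $\theta$ vanishes off $B$. It is jointly continuous, because $\psi(0)=0$. Hence
\[
\omega(r)=\sup\big\{|\dot m_\theta(y)-\dot m_0(y)|:\ y\in\mathbb R^q,\ |\theta|\leq\min(r,1)\big\}
\]
is bounded and tends to $0$ with $r$. Note that $\dot m_0(y)=w(|y|)\,(yy^\top,y)$ is bounded. We put $a=\gamma_1/q$ and $\gamma=\gamma_2/q$.

\bigskip
\noindent\textbf{Lemma 1.} \textit{We have
\begin{equation}\label{identity}
Pm_\theta=b_0+\gamma\,(1-e^{-\tr A})+D(\theta),
\end{equation}
where $D(\theta)>0$ for $\theta\neq0$. Moreover, there is $a'>0$ such that, as $\theta\to0$,}
\begin{equation}\label{quad}
D(\theta)=J(\theta)+o(|\theta|^2),\qquad J(\theta)=a|A|^2+\tfrac a2(\tr A)^2+a'|v|^2 .
\end{equation}

\noindent\textit{Proof.} Let $\bar h(r)=h(\max(r,0)^2)$ and define
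\[
D(\theta)=\int_{\mathbb R^q} d_\theta(y)\,dy,\qquad
d_\theta(y)=\int_{|y|}^{|e^Ay+v|}\psi(r)\big(\bar h(|y|)-\bar h(r)\big)\,dr .
\]
With $F(t)=\int_t^\infty\psi(r)\bar h(r)\,dr$, we have
\[
d_\theta(y)=\big(m_\theta(y)-m_0(y)\big)\bar h(|y|)-F(|y|)+F(|e^Ay+v|).
\]
Fubini's theorem gives $\int F(|y|)\,dy=\gamma$, and then a change of variables gives $\int F(|e^Ay+v|)\,dy=\gamma e^{-\tr A}$. This proves (\ref{identity}).

Since $\bar h$ decreases and $\psi\geq0$ on $[0,\infty)$, we have $d_\theta\geq0$, whatever the order of the endpoints. By the strict monotonicity of $h$ and $\xi$, $d_\theta(y)>0$ when $|y|<c_0$ and $|e^Ay+v|\neq|y|$. So $D(\theta)=0$ forces the polynomial $|e^Ay+v|^2-|y|^2$ to vanish on a ball, that is, $\theta=0$.

By compactness of the unit sphere, it suffices to prove (\ref{quad}) along sequences for which $t=|\theta|\to0$ and $\theta/t$ has a limit $(M,u)$. For $y\neq0$, the endpoints in $d_\theta(y)$ differ by $t\langle y,My+u\rangle/|y|+o(t)$. Therefore
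\[
t^{-2}d_\theta(y)\longrightarrow-w(|y|)\,h'(|y|^2)\,\langle y,My+u\rangle^2 .
\]
Furthermore $d_\theta=0$ off $B$, and on $B$, for some constant $C$,
\[
0\leq t^{-2}d_\theta(y)\leq C\,t^{-1}\big(\bar h(|y|-Ct)-\bar h(|y|+Ct)\big).
\]
These upper bounds converge in $L^1(B)$, because a monotone, everywhere differentiable function is locally absolutely continuous (\cite{rudin}, Theorem 7.21). They are thus uniformly integrable, and we may integrate the limit. For $U$ uniform on the unit sphere,
\[
\E\langle rU,rMU+u\rangle^2=r^4\,\frac{2|M|^2+(\tr M)^2}{q(q+2)}+r^2\,\frac{|u|^2}q .
\]
In polar coordinates the integral of the limit is therefore $J(M,u)$, with $a'=-q^{-1}\sigma_q\int_0^\infty\psi(r)r^qh'(r^2)\,dr>0$. \hfill$\square$

\bigskip
\noindent\textbf{Lemma 2.} \textit{If $Q_n\to P$ weakly, then problem (\ref{prob}) for $Q_n$ has a solution for all large $n$, and every sequence of solutions tends to $0$. In particular, $\mathbb V_s(\mathbb P_X)=V$.}

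\medskip
\noindent\textit{Proof.} By Skorokhod's representation (\cite{dudley}, Theorem 11.7.2), take $Y_n$ of law $Q_n$ with $Y_n\to Y$ almost surely. Bounded convergence shows that $Q_nm_{\theta_n}\to Pm_\theta$ whenever $\theta_n\to\theta$. For each $s>0$ we have $Pm_{(-sI,0)}<b_0$, so $(-sI,0)$ is feasible for large $n$.

The closed sets $\{\theta:Q_nm_\theta\leq b_0,\ \tr A\geq-q\}$ are thus eventually nonempty. They also lie eventually in a fixed ball. Otherwise, along a subsequence, they contain points $\theta_n$ with $|\theta_n|\to\infty$. As $\tr A_n\geq-q$, the norm $L_n$ of $(e^{A_n},v_n)$ tends to infinity, and we may assume that $(e^{A_n},v_n)/L_n\to(M,u)\neq0$. Since $Y$ has a density, $MY+u\neq0$ almost surely. Then $|e^{A_n}Y_n+v_n|\to\infty$ almost surely, and $Q_nm_{\theta_n}\to\xi(c_0)>b_0$, a contradiction.

Hence solutions exist and stay bounded. Any limit point $\theta$ of solutions satisfies $\tr A\geq0$ and $Pm_\theta\leq b_0$. By (\ref{identity}), $D(\theta)\leq0$, so $\theta=0$. \hfill$\square$

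\bigskip
\noindent The next lemma treats contamination and sampling together. For nonrandom $Q_n$, the symbols $O_P$ and $o_P$ reduce to $O$ and $o$.

\bigskip
\noindent\textbf{Lemma 3.} \textit{Let $Q_n$ be random laws converging weakly to $P$ almost surely, and let $0<\varepsilon_n\to0$. Put $\Delta_n=Q_n-P$ and $R_n(\theta)=\Delta_n(m_\theta-m_0-\langle\dot m_0,\theta\rangle)$. Assume that}

\smallskip
(a) \textit{$\Delta_nm_0$ and $\Delta_n\dot m_0$ are $O_P(\varepsilon_n)$;}

\smallskip
(b) \textit{$R_n(\vartheta_n)=o_P\big((|\vartheta_n|+\varepsilon_n)^2\big)$ whenever $\vartheta_n\to0$ in probability.}

\smallskip
\noindent\textit{Then $\E\,\eta(X)=\E\,\zeta(X)=0$, and the image $\mathbb P_n$ of $Q_n$ under $V^{1/2}$ satisfies}
\[
\mathbb V_s(\mathbb P_n)=V+\mathbb P_n\eta+o_P(\varepsilon_n),\qquad
\mathbb T_s(\mathbb P_n)=T+\mathbb P_n\zeta+o_P(\varepsilon_n).
\]

\noindent\textit{Proof.} Let $\theta_n=(A_n,v_n)$ solve (\ref{prob}) for $Q_n$; it tends to $0$ by Lemma 2. On the hyperplane $H_n=\{\theta:\tr A=\tr A_n\}$ we have $Q_nm_\theta\geq b_0$, since otherwise adding a small positive multiple of $I$ to $A$ would give a feasible point of larger trace. Thus $Q_nm_{\theta_n}=b_0$, and $\theta_n$ minimizes $Q_nm_\theta$ on $H_n$.

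Write $(W_n,z_n)=\Delta_n\dot m_0$. By Lemma 1 and (b), along any sequence of points $\theta$ tending to $0$ in probability,
\begin{equation}\label{exp}
\begin{split}
Q_nm_\theta-b_0={}&\Delta_nm_0+\gamma(1-e^{-\tr A})+\tr(W_nA)+\langle z_n,v\rangle+J(\theta)\\
&+o_P\big((|\theta|+\varepsilon_n)^2\big).
\end{split}
\end{equation}
At $\theta_n$ the left side is zero, whence
\begin{equation}\label{trace}
\gamma\tr A_n=-\Delta_nm_0+O_P\big((|\theta_n|+\varepsilon_n)^2\big).
\end{equation}
Now complete the square. On $H_n$, the explicit terms on the right of (\ref{exp}) add up to a constant plus $a|A-A_n^*|^2+a'|v-v_n^*|^2$, where $\theta_n^*=(A_n^*,v_n^*)\in H_n$ is given by
\[
A_n^*=\frac{\tr A_n}qI-\frac1{2a}\Big(W_n-\frac{\tr W_n}qI\Big),\qquad v_n^*=-\frac{z_n}{2a'} .
\]
By (a) and (\ref{trace}), $|\theta_n^*|\leq O_P(\varepsilon_n)+o_P(1)|\theta_n|$. Applying (\ref{exp}) to both sides of $Q_nm_{\theta_n}\leq Q_nm_{\theta_n^*}$ therefore yields
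\[
|\theta_n-\theta_n^*|=o_P(|\theta_n|+\varepsilon_n).
\]
These two estimates give $|\theta_n|\leq O_P(\varepsilon_n)+o_P(1)|\theta_n|$. So $\theta_n=O_P(\varepsilon_n)$, and $\theta_n=\theta_n^*+o_P(\varepsilon_n)$. Using (\ref{trace}) again,
\[
e^{-2A_n}-I=\frac1a\Big(W_n-\frac{\tr W_n}qI\Big)+\frac{2\,\Delta_nm_0}{q\gamma}\,I+o_P(\varepsilon_n).
\]
Multiplied on both sides by $V^{1/2}$, this reads $\mathbb V_s(\mathbb P_n)-V=(\mathbb P_n-\mathbb P_X)\eta+o_P(\varepsilon_n)$, a quantity of order $O_P(\varepsilon_n)$. Here $\mathbb P_X\eta=0$, by spherical symmetry and the choice of $b_0$. Finally $\varphi(\eta(x))=\zeta(x)$ by (\ref{scale}), so the assertions on $\zeta$ follow from the differentiability of $\mathcal T$ at $V$. \hfill$\square$

\subsection{Proof of the theorem}

\noindent Let $\varepsilon_n\downarrow0$, $y=V^{-1/2}x$ and $Q_n=P+\varepsilon_n(\delta_y-P)$. Condition (a) is clear. Condition (b) holds because $|R_n(\theta)|\leq2\varepsilon_n|\theta|\,\omega(|\theta|)$ for $|\theta|\leq1$, by the mean value theorem. Since $\mathbb P_n\zeta=\varepsilon_n\zeta(x)$ and $\mathbb P_n\eta=\varepsilon_n\eta(x)$, Lemma 3 shows that $\zeta$ and $\eta$ are the influence functions of $\mathbb T_s$ and $\mathbb V_s$. \hfill$\square$

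\section{Proof of Theorem 3.2}

\noindent A simple eigenvalue and its unit eigenvector depend smoothly on a symmetric matrix. Write $\beta=\beta^{(j)}$ and denote influence functions by dots. Differentiating $T\beta=\rho_j\beta$ and $|\beta|=1$ gives
\[
(\rho_jI-T)\dot\beta=\zeta(x)\beta-\dot\rho_j\beta,\qquad\langle\dot\beta,\beta\rangle=0 .
\]
The inner product with $\beta$ gives $\dot\rho_j=\langle\beta,\zeta(x)\beta\rangle$, which is $(i)$ by (\ref{lambda}). The inner products with the other $\beta^{(m)}$ show that $\dot\beta$ is the sum in $(ii)$, and $\dot\alpha^{(j)}=\dot\beta-\frac12f(\eta(x))\beta$ by the product rule. The alternative normalization multiplies $\alpha^{(j)}$ by $\langle\beta,f(\mathbb V_s)\beta\rangle^{-1/2}$, whose derivative is $-\frac12\langle\beta,f(\eta(x))\beta\rangle$. \hfill$\square$

\section{Proof of Theorem 4.1}

\subsection{A preliminary lemma}

\noindent Let $Q_n$ be the empirical measure of the vectors $V^{-1/2}X^{(i)}$, and let $\varepsilon_n=n^{-1/2}$. We use Morrey's inequality (\cite{eg}, Section 4.5.3): if $p>N$ and $R$ is of class $C^1$ near the ball $\{|u|\leq|\theta|\}$ of $\mathbb R^N$, then
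\[
|R(\theta)-R(0)|^p\leq C_{N,p}\,|\theta|^{p-N}\int_{|u|\leq|\theta|}|\nabla R(u)|^p\,du .
\]

\noindent\textbf{Lemma 4.} \textit{We have $\sup_{|\theta|\leq1}|R_n(\theta)|/(|\theta|+\varepsilon_n)^2\to0$ in probability.}

\medskip
\noindent\textit{Proof.} Fix an even integer $p>N=\dim\Theta$, and let $C$ denote constants depending only on $N$ and $p$. Since $R_n(0)=0$, Morrey's inequality gives, for all $|\theta|\leq1$,
\begin{equation}\label{morrey}
\frac{|R_n(\theta)|^p}{(|\theta|+\varepsilon_n)^{2p}}\leq C\int_{|u|\leq1}\frac{|\nabla R_n(u)|^p}{(|u|+\varepsilon_n)^{p+N}}\,du,
\end{equation}
because $|\theta|^{p-N}(|\theta|+\varepsilon_n)^{-2p}\leq(|u|+\varepsilon_n)^{-p-N}$ when $|u|\leq|\theta|$. The right side does not depend on $\theta$.

Each coordinate of $\nabla R_n(u)=\Delta_n(\dot m_u-\dot m_0)$ is an average of $n$ independent centered variables bounded by $2\omega(|u|)$. In the expansion of its $p$-th power at most $Cn^{p/2}$ terms have nonzero mean, so $\E|\nabla R_n(u)|^p\leq C\varepsilon_n^p\,\omega(|u|)^p$. After the substitution $u=\varepsilon_nz$, the mean of the right side of (\ref{morrey}) is thus at most
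\[
C\int_{\Theta}\frac{\omega(\varepsilon_n|z|)^p}{(1+|z|)^{p+N}}\,dz,
\]
which tends to $0$ by dominated convergence. \hfill$\square$

\subsection{Proof of the theorem}

\noindent The empirical measures $Q_n$ converge weakly to $P$ almost surely (\cite{dudley}, Theorem 11.4.1). Condition (a) holds by Chebyshev's inequality, $m_0$ and $\dot m_0$ being bounded, and (b) holds by Lemma 4. Lemma 3 then gives
\[
\widetilde T_n-T=\frac1n\sum_{i=1}^n\zeta(X^{(i)})+o_P(n^{-1/2}).
\]
The summands are independent copies of the bounded, centered matrix $Z_s$, and the central limit theorem completes the proof. \hfill$\square$

\section{Proof of Theorem 4.2}

\noindent Under $\mathscr H_0$ the matrix $V$ is block-diagonal, $T=0$ and $\varphi(G)=V^{-1/2}g(G)V^{-1/2}$. Hence $\lambda(X,V)=g(YY^\top)$. The $d$ entries of $Z_s$ below the diagonal blocks are therefore $-2q\beta_3^{-1}\psi(|Y|)\,|Y|\,U_iU_j$, for distinct pairs $i>j$, where $U=Y/|Y|$ is uniform on the sphere and independent of $|Y|$. They are uncorrelated, by invariance under sign changes of the coordinates. Each has variance $\kappa$, since $\E(U_i^2U_j^2)=1/(q(q+2))$. By Theorem 4.1, the corresponding entries of $\sqrt n\,\widetilde T_n$ converge jointly to $N(0,\kappa I_d)$, and the sum of their squares converges to $\kappa\chi_d^2$. \hfill$\square$

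\begin{thebibliography}{00}

\bibitem{davies} P.L. Davies, Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices, Ann. Statist. 15 (1987), 1269--1292.

\bibitem{dn} U. Djemby Bivigou, G.M. Nkiet, Robustifying multiple-set linear canonical analysis with S-estimator, arXiv:1910.08690 (2019).

\bibitem{dudley} R.M. Dudley, Real Analysis and Probability. Cambridge: Cambridge University Press, 2002.

\bibitem{dps} L. D\"umbgen, M. Pauly, T. Schweizer, M-functionals of multivariate scatter, Statist. Surveys 9 (2015), 32--105.

\bibitem{eg} L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions. Boca Raton: CRC Press, 1992.

\bibitem{lop89} H.P. Lopuha\"a, On the relation between S-estimators and M-estimators of multivariate location and covariance, Ann. Statist. 17 (1989), 1662--1683.

\bibitem{lop97} H.P. Lopuha\"a, Asymptotic expansion of S-estimators of location and covariance, Statist. Neerlandica 51 (1997), 220--237.

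\bibitem{lop24} H.P. Lopuha\"a, Asymptotics of estimators for structured covariance matrices, arXiv:2407.01974 (2024).

\bibitem{lgr} H.P. Lopuha\"a, V. Gares, A. Ruiz-Gazen, S-estimation in linear models with structured covariance matrices, arXiv:2208.01939 (2022).

\bibitem{nkiet} G.M. Nkiet, Asymptotic theory of multiple-set linear canonical analysis, arXiv:1704.06428 (2017).

\bibitem{pollard} D. Pollard, New ways to prove central limit theorems, Econometric Theory 1 (1985), 295--313.

\bibitem{rudin} W. Rudin, Real and Complex Analysis, 3rd ed. New York: McGraw-Hill, 1987.

\bibitem{tyler} D.E. Tyler, Robustness and efficiency properties of scatter matrices, Biometrika 70 (1983), 411--420.

\bibitem{vdv} A.W. van der Vaart, Asymptotic Statistics. Cambridge: Cambridge University Press, 1998.

\bibitem{yur} V.V. Yurinskii, Exponential bounds for smooth fields, Theory Probab. Appl. 19 (1974), 221--226.

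\end{thebibliography}
\end{document}
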